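# On the Undecidability of Hoffman's Error Bound for Infinite Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider systems made up of finitely many sequences of linear inequalities whose coefficients are rational polynomials in $1/k$, $k=1,2,\dots$. We prove that no algorithm decides whether such a system satisfies Hoffman's error bound. This holds in a fixed dimension, both for systems with a bounded solution set and for systems whose right-hand sides all equal 1. When the solution set is nonempty and bounded, a Hölder error bound always holds, but the supremum of its exponents can be any computable number in $(0,1]$, and can be noncomputable. The recent single-fold theorem for Diophantine representations makes both results exact: the decision problem is $\Sigma^0_2$-complete, and the suprema that occur are precisely the numbers in $(0,1]$ that are lower limits of computable rational sequences.

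## 1. INTRODUCTION

Let $C\subset\mathbb R^{n+1}$ be nonempty and bounded, and suppose that the system

$$ax\le b\qquad\text{for all }(a,b)\in C \tag{I}$$

has a nonempty solution set $S$. Write $d(x)$ for the Euclidean distance from $x$ to $S$, and $H(x)=\sup_C\,(ax-b)^+$ for the biggest violation at $x$. The system satisfies *Hoffman's bound* if $d\le\tau H$ on $\mathbb R^n$ for some constant $\tau$. Hoffman (1952) showed that every finite system does. For infinite systems, Hu and Wang (1989) proved:

**THEOREM (Hu and Wang).** *Hoffman's bound holds if $S$ is bounded and $\inf_C b>0$. It also holds if $\inf_C av>0$ for some vector $v$.*

They also gave two systems for which the bound fails. Both follow Duffin and Karlovitz (1965), and consist of the sequence $-x_1/k-x_2/k^2-x_3\le0$ and finitely many other inequalities. This leaves the problem of recognizing the systems for which the bound holds.

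We show that this problem is algorithmically unsolvable already for systems of the same form as the two counterexamples, namely

$$a_i(1/k)\,x\le b_i(1/k),\qquad i=1,\dots,r,\quad k=1,2,\dots, \tag{II}$$

where the entries of $a_i$ and $b_i$ are polynomials in one variable with rational coefficients. We call (II) a *polynomial system*. Undecidability appears as soon as either hypothesis in the first criterion of Hu and Wang is dropped (Theorem 2 and its corollary). We then study the Hölder exponents of polynomial systems with bounded solution sets (Theorem 3).

Necessary and sufficient conditions for Hoffman's bound are known; see Gugat (2000), Azé and Corvellec (2002), and Camacho, Cánovas, and Parra (2022). Our result shows that no such condition can be made into a finite test. Wei, Théra, and Yao (2025) study related complexity questions for finite systems.

If $1/k$ in (II) is replaced by a real parameter in $[0,1]$, then Hoffman's bound is decidable by Tarski's theorem, and Hölder bounds hold on bounded sets (Li, Mordukhovich, Nghia, and Pham, 2018) with a rational best exponent (Bochnak and Risler, 1975). Less regular error bounds are known for nonalgebraic constraints such as the exponential cone (Lindstrom, Lourenço, and Pong, 2023). If instead one allows several integer indices, even consistency is undecidable, since the inequalities $0\le P(k_1,\dots,k_\nu)^2-1$ say that $P$ has no zero. Karimov, Kelmendi, Ouaknine, and Worrell (2024) encode Diophantine equations in polynomial sequences with one index, but they impose nonlinear equations on the coefficients. In (II) there is one index, everything is linear in $x$, and consistency is decidable.

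## 2. NOTATION AND PRELIMINARIES

Let $\mathbb N=\{0,1,\dots\}$ and $T=\{0,1,\frac12,\frac13,\dots\}$. We regard (II) as indexed by $t=1/k\in T$. Including $t=0$ changes neither $S$ nor $H$, and makes $C$ compact. Constants in $O(\cdot)$ may depend on the system, but not on the point or the index.

Suppose that $S$ is nonempty and bounded, so that $\{H\le1\}$ is bounded by convexity. Call $\alpha\in(0,1]$ *admissible* if $d=O(H^\alpha)$ on $\{H\le1\}$. The *exponent* of the system is the supremum of the admissible $\alpha$. Hoffman's bound holds if and only if 1 is admissible. Indeed, if $H(x)=h>1$ and $x^*$ is the nearest solution, then $y=x^*+(x-x^*)/h$ has $H(y)\le1$ and $d(y)=d(x)/h$.

We use the following two representation theorems.

**THEOREM A** (Davis, Putnam, Robinson, Matiyasevich; see Davis, Matiyasevich, and Robinson, 1976). *For every recursively enumerable $W\subset\mathbb N^l$ there is an integer polynomial $P$ such that $y\in W$ if and only if $P(y,z)=0$ for some tuple $z$ of natural numbers.*

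**THEOREM B** (the single-fold theorem; OpenAI, 2026; see also Cantone and Omodeo, 2026). *In Theorem A, $P$ can be chosen so that $z$ is unique for each $y\in W$.*

Since the sources for Theorem B are preprints, we mark each statement that depends on it.

A set is $\Sigma_2^0$ if it has the form $\{e:\exists i\,\forall j\ \Phi(e,i,j)\}$ with $\Phi$ decidable. Finiteness of a recursively enumerable set is a $\Sigma_2^0$-complete problem (Soare, 1987).

The first lemma is the second criterion of Hu and Wang, and is verified by substitution.

**LEMMA 1.** *If $av\ge1$ for every nonzero $(a,b)\in C$, then $x-H(x)v\in S$ for all $x$.*

The second is an application of facial reduction (Borwein and Wolkowicz, 1981), with estimates in the manner of Sturm (2000). We include the proof for completeness.

**LEMMA 2.** *It is decidable whether a polynomial system is consistent, and whether it implies a given rational inequality. If $S$ is nonempty and bounded, some $\alpha>0$ is admissible.*

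*Proof.* Homogenize with an unknown $x_0$ and add the inequality $x_0\ge0$. Write the resulting system as

$$p_i(t)=\sum_jt^jf_{ij}\ge0\qquad(t\in T),$$

where the $f_{ij}$ are rational linear forms, and let $\hat S$ be its solution cone. Put $q_{ij}(t)=\sum_{l\ge j}t^{l-j}f_{il}$. Start with the convex cone generated by the forms $p_i(t)$, and repeatedly adjoin a generator $f_{ij}$ whenever the cone contains $\pm f_{il}$ for all $l<j$. After finitely many steps this yields a cone $\mathcal D$.

Let $y$ range over a bounded set, with biggest violation $h\le1$. We claim that each $f\in\mathcal D$ satisfies $f(y)\ge-O(h^\beta)$ for some $\beta\in(0,1]$. This is clear for the $p_i(t)$. Suppose that $|f_{il}(y)|=O(h^\beta)$ for $l<j$. Then $q_{ij}(t)(y)\ge-O(h^\beta t^{-j})$ for nonzero $t\in T$. If $h>0$, choose $t_0\in T$ within a factor 2 of $h^{\beta/(j+1)}$. Using the last estimate for $t\ge t_0$, and Lipschitz continuity in $t$ for $t<t_0$, we get

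$$q_{ij}(t)(y)\ge-O\big(h^{\beta/(j+1)}\big)\qquad\text{uniformly in }t\in T. \tag{1}$$

For $h=0$, (1) holds by continuity. Taking $t=0$ proves the claim by induction. In particular, the forms in $\mathcal D$ are nonnegative on $\hat S$.

Let $L$ be the common zero set of $\mathcal D\cap-\mathcal D$. It is a rational subspace, because $\mathcal D$ has rational generators. For each $i$ take the least $j$, if there is one, such that $f_{ij}$ does not vanish on $L$. Let $G$ consist of the corresponding forms $q_{ij}(t)$, $t\in T$, omitting the finitely many that vanish on $L$. Then $G$ is a compact subset of $\mathcal D$, and

$$\hat S=\{y\in L: g(y)\ge0\text{ for all }g\in G\}.$$

No convex combination of elements of $G$ vanishes on $L$, since its terms would then lie in $\mathcal D\cap-\mathcal D$. By separation, some $u\in L$ has $g(u)\ge1$ for all $g\in G$.

Projecting $y$ onto $L$ and applying (1) and Lemma 1 gives $\operatorname{dist}(y,\hat S)=O(h^\alpha)$ for some $\alpha>0$. Take $y=(x,1)$ with $h$ small, and divide the nearest point of $\hat S$ by its last coordinate. This proves the second assertion.

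The restrictions of $G$ to $L$ generate a closed cone, so $\mathcal D$ is exactly the set of forms nonnegative on $\hat S$. Also $\hat S$ has interior points in $L$, so its rational points are dense in it. Thus a rational form either has a finite rational derivation as a member of $\mathcal D$, or is negative at a rational point of $\hat S$. Both certificates can be checked, and searching for both decides whether the form is nonnegative on $\hat S$. Apply this first to $-x_0$ and then to the homogenization of the given inequality. ∎

We now come to the main tool. Let $X=(X_1,\dots,X_\nu)$ and $\Delta(u)=u(u+1)/2$. Define

$$\varphi_1=X_1,\qquad \varphi_l=\Delta(X_l+\varphi_{l-1})+X_l,\qquad \varphi=\varphi_\nu+1 .$$

This iterated Cantor pairing is a bijection of $\mathbb N^\nu$ onto $\{1,2,\dots\}$, and $m_l\le\varphi(m)$ for all $l$. **Whenever $m\in\mathbb N^\nu$ and $k$ occur together, $k=\varphi(m)$.**

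A *template* is a nonzero polynomial $g(j,X)$ with rational coefficients that is nonnegative on $\mathbb N\times\mathbb N^\nu$. Its *instances* are the polynomials $g(j,\cdot)$, $j\in\mathbb N$. The essential restriction is that there is only one parameter $j$. If $g$ is nonnegative for all integers $j$, we may also use negative $j$, by means of the template $g(-j,X)$.

For polynomials $f,f'$ in $X$ that depend on $m$, write $f\preceq f'$ if there is a finite set of templates such that, for every $m$, the difference $f'-f$ is a nonnegative linear combination of their instances. Such relations may be added and composed. They may be multiplied by a nonnegative number depending on $m$, or by a fixed rational polynomial nonnegative on $\mathbb N^\nu$. Put

$$Q_K=k^K\varphi^K(\varphi-k)^2 .$$

Since $\varphi\ge1$ on $\mathbb N^\nu$, we have $0\preceq Q_K\preceq Q_{K+1}$.

**LEMMA 3.** *For every integer polynomial $A$ there are positive integers $M,K$ such that $\pm(A-A(m))\preceq MQ_K$.*

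*Proof.* We work with rational polynomials that take integer values on $\mathbb N^\nu$, and write $[A]=A-A(m)$. Call $A$ *controlled* if $[A]^2\preceq MQ_K$ for some $M,K$. The templates $(A-j)(A-j\mp1)$ give $\pm[A]\preceq[A]^2$. So it suffices to show that every integer polynomial is controlled. Constants and $\varphi$ are controlled, and so is any integer-valued rational multiple of a controlled polynomial.

*Sums.* If $A$ and $B$ are controlled, so are $A\pm B$, because

$$2[A]^2+2[B]^2-[A\pm B]^2=[A\mp B]^2$$

is an instance of $(A\mp B-j)^2$.

*Products.* Let $A$ be controlled and $j=A(m)$. The identity

$$(1+j^2)(1+A^2)(A-j)^2-(A^2-j^2)^2=(A-j)^2(1-jA)^2$$

gives $[A^2]^2\preceq(1+j^2)(1+A^2)MQ_K$. Choose integers $M',K'$ with $1+A^2\le M'\varphi^{K'}$ on $\mathbb N^\nu$. Then $1+j^2\le M'k^{K'}$, and so $[A^2]^2\preceq M(M')^2Q_{K+K'}$. Thus squares are controlled, and so are products, since $2AB=(A+B)^2-A^2-B^2$.

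*Unpairing.* Let $A,B\ge0$ on $\mathbb N^\nu$, put $U=A+B$, and suppose that $Z=\Delta(U)+A$ is controlled. On $\mathbb N^\nu$ we have $\Delta(U)\le Z\le\Delta(U+1)-1$. Let $j\in\mathbb N$ and $\Delta(j)\le z\le\Delta(j+1)-1$. At a point where $U>j$,

$$Z-z\ge\Delta(U)-\Delta(j+1)+1\ge U-j,$$

and at a point where $U<j$, similarly $z-Z\ge j-U$. Hence

$$(U-j)(Z-z)-(U-j)^2\ge0\quad\text{on }\mathbb N^\nu .$$

This expression has two parameters, but it is affine in $z$. It is therefore a convex combination of instances of the two templates obtained by setting $z=\Delta(j)$ and $z=\Delta(j+1)-1$. Taking $j=U(m)$ and $z=Z(m)$, we get $[U]^2\preceq[U][Z]$. Consequently

$$[Z]^2-[U]^2=[Z-U]^2+2\big([U][Z]-[U]^2\big)\succeq0 .$$

So $U$ is controlled, and hence so are $A=Z-\Delta(U)$ and $B=U-A$.

Unpairing $\varphi_\nu,\dots,\varphi_2$ in turn shows that every $X_l$ is controlled. Sums and products finish the proof. ∎

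The last lemma is needed only for Theorem 3. Call a set of integer vectors *tame* if it has the form $\{y:\exists z\ P(y,z)=0\}$, with $P$ an integer polynomial and $z$ an integer vector that can always be chosen polynomially bounded in $\|y\|$. Sets defined by integer polynomial equations and inequalities are tame, by the four squares theorem. Finite intersections of tame sets are tame. So is a projection of a tame set, if the deleted coordinates can be chosen polynomially bounded in the remaining ones.

The rational points of the elliptic curve $y^2+y=x^3-x$ form an infinite cyclic group (Cremona, 1997, curve 37A1). For $i\in\mathbb Z$, let $Y_i\in\mathbb Z^3$ be a primitive vector of homogeneous coordinates of $i$ times a fixed generator; either sign is allowed. Put $\eta(i)=\|Y_i\|^2$. By the Néron–Tate theorem (Hindry and Silverman, 2000, Section B.5), there are constants $\theta,B>0$ with

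$$|\log\eta(i)-\theta i^2|\le B\qquad\text{for all }i. \tag{2}$$

The idea of defining arithmetic by comparing heights is due to Garcia-Fritz, Pasten, and Vidaux (2023). Quotients of heights also occur in the proof of Theorem B.

**LEMMA 4.** *The sets of triples $(Y_i,Y_j,Y_{i+j})$ and $(Y_i,Y_j,Y_{ij})$ are tame.*

*Proof.* The graph of the group law is defined by polynomial equations, and primitivity by a Bézout identity with polynomially bounded coefficients. This settles the first set.

Choose integers $J>\exp(4B)$ and $N$ with $4\theta N^2>4B+\log J$. By (2), the logarithm of

$$\frac{\eta(N(l+1))\,\eta(N(i-j))}{\eta(N(l-1))\,\eta(N(i+j))}$$

is within $4B$ of $4\theta N^2(l-ij)$. So $l=ij$ if and only if this quotient lies in $[1/J,J]$. The four vectors involved are obtained from $Y_1,Y_i,Y_j,Y_l$ by a fixed number of additions and subtractions on the curve. All indices that arise are $O(1+|i|+|j|+|l|)$. By (2), the corresponding vectors are polynomially bounded in $\|(Y_i,Y_j,Y_l)\|$. ∎

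## 3. THE MAIN RESULTS

The first theorem transfers the negative values of an arbitrary integer polynomial to the error bound of a polynomial system.

**THEOREM 1.** *Given $\nu$ and $\mu$, there is an integer $E_0$ with the following property. Let $R$ be an integer polynomial in $\nu$ variables of degree at most $\mu$, let $E\ge E_0$ and $s\ge1$ be integers, and put*

$$\epsilon_k=(-R(m))^+\,k^{-E}\qquad(k=\varphi(m)).$$

*Then there are a constant $\kappa\ge1$ and a homogeneous polynomial system, whose last sequence $w_kx\le0$ has $\|w_k\|\le\kappa k^{-s}$, such that:*

*(a) If $\epsilon_k=0$, the other sequences imply $w_kx\le0$.*

*(b) If $\epsilon_k>0$, some $x^k$ with $\|x^k\|\le1$ violates only $w_kx\le0$, and $w_kx^k=\kappa^{-1}k^{-s}\epsilon_k$.*

*(c) For all $x$,*

$$d(x)\le\kappa\Big(H(x)+\sup_k\min\{\epsilon_k\|x\|,\;k^sH(x)\}\Big).$$

*For fixed $\nu,\mu,E$, the dimension and the other sequences are fixed, and the last sequence is computable from $R$ and $s$.*

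*Proof.* Choose $M$, $K\ge\mu$, and a finite set of templates that serve in Lemma 3 for all monomials of degree at most $\mu$. Add the templates

$$1,\qquad(\varphi-j)^2,\qquad(\varphi^K-1)(\varphi-j)^2. \tag{3}$$

The instances of all these templates, together with the monomials of degree at most $\mu$, span a finite-dimensional real vector space $V_0$. Choose $D_0\ge1$ such that every element of $V_0$ is $O(\varphi^{D_0})$ on $\mathbb N^\nu$, and put $E_0=D_0+K+2$. Given $E$, put $D=E-K-2$ and $V=V_0+\mathbb R\varphi^D$, and add the template

$$\varphi^D-j^D+j^D(\varphi-j)^2. \tag{4}$$

This vanishes where $\varphi=j$ and is at least $\varphi^D$ elsewhere on $\mathbb N^\nu$.

*The system.* The unknown $x$ is a linear functional on $V$, identified with a vector by means of a rational basis. For a template $g$ of degree $e$ in $j$, let $g_t=t^eg(1/t-1,\cdot)$. This is a polynomial in $t$ with coefficients in $V$. It is nonnegative on $\mathbb N^\nu$ for each $t\in T$, and $g_0\ne0$.

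Let $u$ be the sum of the evaluation functionals at the points of a finite grid in $\mathbb N^\nu$, so large that no nonzero element of $V$ vanishes on it. Let $|R|$ be the sum of the absolute values of the coefficients of $R$, and put

$$\lambda=(M+1)|R|+|u(R)|+1,$$

$$F_k=R+\lambda k^K\varphi^K(\varphi-k)^2,\qquad G_k=k^{-K-2}F_k .$$

Then $G_k$ is a polynomial in $1/k$ with limit $\lambda\varphi^K$. The system is

$$x(g_t)\ge0\quad(\text{all chosen templates }g,\ t\in T),\qquad k^{-s}x(G_k)\ge0\quad(k\ge1). \tag{III}$$

Thus $w_kx=-k^{-s}x(G_k)$, and $\|w_k\|=O(k^{-s})$.

(a) Let $y$ satisfy the first group of inequalities in (III). Put $\rho=(-R(m))^+$, so that $\rho\le|R|k^K$. Applying Lemma 3 to each monomial of $R$ gives $y(R+M|R|Q_K)\ge R(m)y(1)$. By (3), $y(1)\ge0$ and $y(Q_K)\ge k^Ky((\varphi-k)^2)\ge0$. Using (4) in the last step, we obtain

$$y(F_k)\ge R(m)y(1)+|R|k^Ky\big((\varphi-k)^2\big)\ge-\rho\,y\big(1-(\varphi-k)^2\big)\ge-\rho k^{-D}y(\varphi^D).$$

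Therefore

$$y(G_k)\ge-\epsilon_k\,y(\varphi^D), \tag{5}$$

which proves (a).

(b) Let $x^k$ be $\kappa^{-1}k^{-D}$ times evaluation at $m$. By the choice of $D$, we have $\|x^k\|\le1$ if $\kappa$ is large enough. This point satisfies the first group of inequalities. For $l\ne k$ we have $F_l(m)\ge(\lambda-|R|)k^K>0$, whereas $F_k(m)=R(m)$. This proves (b).

(c) We have $u(g_t)>0$ whenever $g_t\ne0$, and $u(g_t)\to u(g_0)>0$ as $t\to0$. Also $u(F_k)\ge\lambda-|u(R)|>0$, and $u(G_k)\to\lambda u(\varphi^K)>0$. So $u$ is bounded below by a positive constant on all the nonzero $g_t$ and all the $G_k$.

Let $h=H(x)$, and note that $h=O(\|x\|)$. By Lemma 1, some $y$ with $\|y-x\|=O(h)$ satisfies the first group of inequalities. Then (5) gives $-x(G_k)\le O(h+\epsilon_k\|x\|)$. Also $-x(G_k)\le k^sh$, by the definition of $h$. Hence

$$-x(G_k)\le O\big(h+\min\{\epsilon_k\|x\|,k^sh\}\big).$$

Now apply Lemma 1 to (III) with the factors $k^{-s}$ removed. That system has the same solutions, and (c) follows. ∎

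Write (III) as $ax\le0$ for $a\in\mathcal A$. With one more unknown $z$, form the polynomial systems

$$ax+z\le0\quad(a\in\mathcal A),\qquad\pm z\le0,\qquad\pm x_l\le1\quad(\text{all }l), \tag{IV}$$

$$ax+z\le1\quad(a\in\mathcal A),\qquad\pm z\le1. \tag{V}$$

Both are consistent, and (IV) has a bounded solution set. In both, the row norms are bounded and at least 1. Scaling the rows to unit length would therefore change $H$ only by a bounded factor.

**COROLLARY.** *A number $\alpha\in(0,1]$ is admissible for* (IV) *if and only if the numbers*

$$\epsilon_k^{1-\alpha}k^{s\alpha},\qquad\text{for those }k\text{ with }\epsilon_k>0, \tag{6}$$

*are bounded.*

*Proof.* Suppose that they are bounded, and let $(x,z)$ have biggest violation $h\le1$ in (IV). Then $|z|\le h$, $\|x\|_\infty\le1+h$, and $x$ violates (III) by at most $2h$. The minimum in (c) is at most $(\epsilon_k\|x\|)^{1-\alpha}(2k^sh)^\alpha$, and is zero if $\epsilon_k=0$. So some solution $y$ of (III) lies within $O(h^\alpha)$ of $x$. The point $(y/\max\{1,\|y\|_\infty\},0)$ solves (IV) and lies within $O(h^\alpha)$ of $(x,z)$.

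Conversely, at $(x^k,0)$ we have $H=\kappa^{-1}k^{-s}\epsilon_k$, which is at most $\|w_k\|\le1$ for large $k$. At the same point, $d\ge H/\|w_k\|\ge\kappa^{-2}\epsilon_k$. So $d=O(H^\alpha)$ implies that the numbers (6) are bounded. ∎

**THEOREM 2.** *Fix $\nu$ and $\mu$. There are a dimension $n$ and an algorithm that converts each integer polynomial $P$ in $\nu$ variables, of degree at most $\mu$, into two consistent polynomial systems in $\mathbb R^n$. The first has a bounded solution set, and the second has all right-hand sides equal to 1. Each satisfies Hoffman's bound if and only if $P$ has finitely many zeros in $\mathbb N^\nu$. If $P$ has infinitely many zeros, the second system has a sequence of points along which $H\to0$ and $d\to\infty$.*

*Proof.* Apply Theorem 1 with degree bound $2\mu$, $R=P^2-1$, $E=E_0$, and $s=1$, and take (IV) and (V). Then $\epsilon_k>0$ if and only if $P(m)=0$. The assertion about (IV) is the case $\alpha=1$ of the corollary.

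Suppose that $P$ has finitely many zeros. By (c), (III) satisfies Hoffman's bound with some constant $\tau$. Let $(x,z)$ have biggest violation $h$ in (V). Then $|z|\le1+h$ and $ax\le2(1+h)$ for $a\in\mathcal A$. So some solution $y$ of (III) has $\|x-y\|\le2\tau(1+h)$. The point $(x+hy,z)/(1+h)$ solves (V), and its distance from $(x,z)$ is

$$\frac h{1+h}\,\|(x-y,z)\|\le(2\tau+1)h .$$

Suppose that $P$ has infinitely many zeros. For each $k$ with $\epsilon_k>0$, put $h=\|w_k\|^{1/2}$, and let $x$ be the positive multiple of $x^k$ with $w_kx=2+h$. The biggest violation of (V) at $(x,-1)$ is $h$. Every solution $(x',z')$ has $w_kx'\le2$, so the distance from $(x,-1)$ to the solution set is at least $h/\|w_k\|=1/h$. Finally, $h\to0$ as $k\to\infty$. ∎

**COROLLARY.** *There is an $n$ such that no algorithm decides whether a consistent polynomial system in $\mathbb R^n$ satisfies Hoffman's bound. The systems that do are not even recursively enumerable. By Theorem B, the problem is $\Sigma^0_2$-complete for a suitable $n$. All this remains true for systems with a bounded solution set, and for systems whose right-hand sides all equal 1.*

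*Proof.* Let $P(e,X)$ represent a nonrecursive enumerable set $W$ as in Theorem A, and add an unknown that does not occur in $P$. Then $P(e,\cdot)$ has finitely many zeros if and only if $e\notin W$. The complement of $W$ is not enumerable, so Theorem 2 gives the first two statements.

Next apply Theorem B to $\{(e,i):i\in W_e\}$, where $W_e$ is the $e$th enumerable set, and regard $i$ as one of the unknowns. The resulting polynomial has finitely many zeros if and only if $W_e$ is finite. This gives $\Sigma_2^0$-hardness.

For membership in $\Sigma_2^0$, note that $H(x)$ is a computable rational number when $x$ is rational, since a polynomial in $1/k$ is monotone beyond a computable $k$. By continuity, Hoffman's bound holds if and only if there is an integer $\tau$ such that, for every rational $x$, the system has a solution $y$ with $\|y-x\|_\infty\le\tau H(x)$. The last condition is decidable by Lemma 2. ∎

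We next ask what replaces Hoffman's bound when it fails.

**THEOREM 3.** *Consider polynomial systems with a nonempty bounded solution set.*

*(a) Every exponent lies in $(0,1]$ and is the lower limit of a computable sequence of rationals.*

*(b) Every $\alpha\in(0,1]$ that is the limit of a nonincreasing computable sequence of rationals is an exponent. This includes all computable numbers in $(0,1]$, and some noncomputable ones.*

*(c) By Theorem B, every number described in (a) is an exponent.*

*Proof.* (a) The exponent is positive by Lemma 2. The same lemma lets us compute, by bisection, the maximum-norm distance $d_\infty(x)$ from a rational $x$ to $S$. Fix a rational cube containing $\{H\le1\}$, and let

$$\omega(h)=\max_x\frac{h\,d_\infty(x)}{h+H(x)}\qquad(h>0),$$

the maximum being over the cube. For rational $h$ this can be computed to any precision, because the function maximized has a computable Lipschitz constant.

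If $\alpha$ is admissible, then $\omega(h)=O(h^\alpha)$, since $H^\alpha h^{1-\alpha}\le h+H$. Conversely, if $\omega(2^{-l})=O(2^{-l\alpha})$, then $\alpha$ is admissible, since $d_\infty(x)\le2\omega(h)$ whenever $H(x)\le h$. So the exponent equals

$$\liminf_{l\to\infty}\;-\frac1l\log_2\big(\omega(2^{-l})+2^{-l}\big).$$

Replacing the $l$th term by a rational within $1/l$ of it proves (a).

(b), (c) Finite systems give the exponent 1, so let $0<\alpha<1$ and $\gamma=\alpha/(1-\alpha)$. Truncate the given sequence to a closed rational interval in $(0,1)$ containing $\alpha$, and apply $t\mapsto t/(1-t)$. This yields computable rationals $\gamma_q$ with $\liminf_q\gamma_q=\gamma$. In case (b) they are nonincreasing. We shall encode $\gamma$ in the relative sizes of two coordinates of the zeros of a polynomial.

Let $W$ be the decidable set of $(e_1,e_2,p,q)\in\mathbb N^4$ such that $q\ge1$ and $p$ is the largest integer in $[0,q]$ with

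$$(p/q)^2\le(e_1-e_2\gamma_q)^+ .$$

If $\sigma=e_1-e_2\gamma$ lies in $[0,1)$, then

$$\limsup_{q\to\infty}\,(p/q)^2=\sigma, \tag{7}$$

and in case (b) we also have $(p/q)^2\le\sigma$ for every $q$.

Represent $W$ by Theorem A in case (b), and by Theorem B in case (c). Write each natural number as a sum of four squares, and introduce an unknown for each intermediate result. We obtain finitely many equations of the forms

$$\xi=1,\qquad\xi+\xi'=\xi'',\qquad\xi\xi'=\xi''$$

in integer unknowns, among which are $e_1,e_2,p,q$. Adjoin equations of the same forms that compute $\zeta$, defined as 1 plus the sum of the squares of all the previous unknowns, and then $i=p\zeta$ and $j=q\zeta$. In any solution, every unknown has absolute value at most $j$. For given $e_1,e_2$ and $q\ge1$ there is a solution, and in case (c) there are only finitely many.

Replace each unknown $\xi$ by a vector $Y_\xi$, and each equation by the corresponding tame condition from Lemma 4. By (2), $\eta(\xi)\le\exp(2B)\,\eta(j)$. So there is an integer $L$, independent of the solution, such that $(1+\eta(j))^L$ bounds all the $\eta(\xi)$ and the absolute values of suitably chosen auxiliary unknowns. Introduce

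$$X_1=(1+\eta(j))^L,\qquad X_2=\eta(i).$$

Write the other unknowns as differences of natural numbers, and use slack unknowns to require that all unknowns be at most $X_1$. Prescribe $e_1$ and $e_2$ by six linear equations fixing $Y_{e_1}$ and $Y_{e_2}$. Summing squares, we obtain a single equation $P(X)=0$ over $\mathbb N^\nu$. Here $L$, $\nu$, and a bound for the degree of $P$ do not depend on $e_1,e_2$.

Put $R=X_2(P^2-1)$ and $L'=2^{\nu-1}L$. The number $E_0$ of Theorem 1 can be fixed before $e_1,e_2$ are chosen. Choose integers $E\ge E_0$ and $s\ge1$ with

$$0\le E-s\gamma<1/L' .$$

For rational $\gamma$ we can take $E=s\gamma$, and for irrational $\gamma$ we use the density of its large multiples modulo 1. Now set $e_1=L'E$ and $e_2=L's$, so that $\sigma=L'(E-s\gamma)\in[0,1)$.

The polynomial $P$ has zeros for every $q\ge1$, but only finitely many for each value of $j$. At a zero $m$ the largest coordinate is $m_1$, so $\log\varphi(m)=2^{\nu-1}\log m_1+O(1)$. Hence, as $m$ runs through the zeros, (2) gives

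$$\frac{\log m_2}{\log\varphi(m)}=\frac{\theta i^2+O(1)}{L'\theta j^2+O(1)}=\frac{(p/q)^2}{L'}+o(1).$$

In case (c) each $q$ occurs only finitely often, and in case (b) we always have $(p/q)^2\le\sigma$. In either case (7) yields

$$\limsup_{P(m)=0}\frac{\log m_2}{\log\varphi(m)}=E-s\gamma. \tag{8}$$

Consider the system (IV) for $R,E,s$. We have $\epsilon_k=m_2k^{-E}>0$ at the zeros of $P$, and $\epsilon_k=0$ elsewhere. Let $0<\alpha'<1$ and $\gamma'=\alpha'/(1-\alpha')$. By (6), $\alpha'$ is admissible if and only if $m_2=O(k^{E-s\gamma'})$ on the zeros of $P$. By (8), this holds when $\gamma'<\gamma$ and fails when $\gamma'>\gamma$. So the exponent is $\alpha$. ∎

**REMARKS.** Replacing polynomials by the values of a linear functional is the linearization of Sherali and Adams (1990). The inequalities $(A-j)(A-j-1)\ge0$ are the split inequalities of integer quadratic programming (Burer and Letchford, 2014). What Lemma 3 adds is that finitely many one-parameter families recover all $\nu$ coordinates of $m$ from the single index $k$. We have not determined the least dimension in which the problem is undecidable, nor whether one nonconstant sequence suffices.

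Arithmetic enters already in $\mathbb R^3$, the dimension of the examples of Hu and Wang.

**EXAMPLE.** The closed convex hull $\Pi$ of the points $v_j=(j^{-2},j^{-4})$, $j\ge1$, is defined by

$$x_2\le x_1,\qquad t^2\big((1+t)^2+1\big)x_1-(1+t)^2x_2\le t^4\quad(t\in T). \tag{9}$$

Let $f$ be a polynomial of degree $e\ge1$ with coefficients in $\mathbb N$, and put

$$\ell_k(x)=1-2f(k)x_1+\big(f(k)^2-1\big)x_2 .$$

Add to (9) the inequalities

$$\pm x_3\le0,\qquad x_3\le k^{-2e-1}\ell_k(x)\quad(k=1,2,\dots).$$

We claim that Hoffman's bound holds if and only if $f(k)$ is a perfect square for only finitely many $k$.

Since $\ell_k(v_j)=j^{-4}\big((j^2-f(k))^2-1\big)$, we have $\ell_k\ge0$ on $\Pi$ unless $f(k)$ is a square. Suppose that there are finitely many squares. Then (9) and the finitely many remaining inequalities $\ell_k\ge0$ define a bounded plane set, which has interior points because $\ell_k(0)=1$. After a translation, the first criterion of Hu and Wang applies to this plane system. Its biggest violation is $O(H)$, and $|x_3|\le H$, so Hoffman's bound holds.

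On the other hand, if $f(k)=j^2$, then at $(v_j,0)$ we have $H=k^{-2e-1}j^{-4}$ and $d\ge j^{-4}/(f(k)^2+1)$. So any valid constant satisfies

$$\tau\ge\frac{k^{2e+1}}{f(k)^2+1},$$

and the right side tends to infinity with $k$.

For $f(k)=2k^2+1$ the bound fails, because Pell's equation has infinitely many solutions. For $f(k)=k^3+17$ it holds, by Mordell's finiteness theorem. In that case $\tau>5233$, because $5234^3+17=378661^2$.

## 4. APPLICATIONS TO SEMIINFINITE LINEAR PROGRAMMING

Let $v(c)$ be the minimum of $c^Tx$ subject to a polynomial system with a nonempty bounded solution set. Hu and Wang use Hoffman's bound to stop an algorithm at an almost feasible point, by means of the estimate

$$v(c)-c^Tx\le\tau\|c\|H(x). \tag{10}$$

Conversely, if (10) holds for all $c$ and $x$, then so does Hoffman's bound with the same $\tau$. To see this, take $c=x^*-x$, where $x^*$ is the solution nearest to $x$; then $v(c)=c^Tx^*$. It is therefore undecidable whether an estimate (10), valid for all objectives, exists. By Lemma 2, each individual value $v(c)$ with $c$ rational can nevertheless be computed to any precision.

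By Theorem B, no algorithm can produce a valid $\tau$ even when one is promised to exist. Let $P(e,X)$ be a single-fold representation of a nonrecursive set $W$. Then $P(e,\cdot)$ has at most one zero, so the first system of Theorem 2 satisfies Hoffman's bound. If there is a zero $m$, the point $(x^k,0)$ shows that $\|w_k\|\ge1/\tau$. Since $w_k$ is a known polynomial in $1/k$ without constant term, a valid $\tau$ would give a computable bound on $k$. A finite search would then decide whether $e\in W$.

Finally, consider the removal of redundant constraints. By Lemma 2 we can decide whether a polynomial system implies any one inequality. But by Theorem 1 with $R=P^2-1$, the last sequence of (III) is implied by the others if and only if $P$ has no zero. So by Theorem A, no algorithm decides whether two polynomial systems have the same solution set.
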